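# Locally Private Univariate Function Selection in Sparse Additive Models: Rates, Interaction, and the Closing of the Estimation-Selection Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu [2025] found the minimax separation rates for selecting the nonzero components of a sparse additive model (SpAM), and asked how they change under local differential privacy. We answer this question, up to logarithmic factors, for regression with uniform covariates. We determine the separation rate for FDR + FNR control and for exact recovery with any number of rounds of interaction, including unrestricted protocols in which users speak repeatedly. A protocol that uses one bit per user attains these rates without knowing the smoothness or the sparsity. We also find the exact recovery rate without shared randomness, for smoothness at least 3/4, and the private estimation rates. With one round, selection is polynomially easier than estimation. With interaction, this gap closes at an explicit dimension threshold, above which every optimal estimator yields a selector that is optimal for FDR + FNR.

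## 1 Introduction

Variable selection is often carried out on records that their owners do not wish to disclose. Under local differential privacy (LDP), each owner releases only randomized messages. We study which components of a SpAM can still be identified from these messages. User $i\in\{1,\dots,n\}$ holds a record $(X_i,Y_i)$ with

$$Y_i=f(X_i)+\sigma\xi_i=\sum_{j=1}^pf_j(X_{ij})+\sigma\xi_i.\tag{1}$$

Here $X_i$ is uniform on $[0,1]^p$, $\xi_i\sim N(0,1)$, and all these variables are independent. At most $s$ components are nonzero, and the goal is to recover $S_f=\{j:f_j\ne0\}$.

### 1.1 Related work

**Selection without privacy.** Ingster and Stepanova [2014], Butucea and Stepanova [2017] and Liu [2025] treat the white noise SpAM, and Wahl [2014] treats regression. For smoothness $\alpha$, Liu's squared separation rate for exact recovery is $(\log p)/n+(n^{-2}\log p)^{2\alpha/(4\alpha+1)}$. That paper also shows that an optimal truncation estimator can be a suboptimal selector. Its Appendix A asks for the rates under LDP, and for a general account of how optimal estimators perform in selection.

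**Sparse problems under LDP.** Sparse mean estimation pays a factor of the dimension, even with interaction [Duchi et al., 2018, Duchi and Rogers, 2019]. Butucea, Dubois and Saumard [2023] study non-interactive support recovery in that model and conjecture that interaction helps. Zhu et al. [2023] study sparse linear regression. The closest work is Acharya et al. [2022], which shows that locating a single block of nonzero means before estimating it gives a polynomial gain.

**Univariate problems under LDP.** In squared norm, the rate exponent for density estimation is $\alpha/(\alpha+1)$ [Butucea et al., 2020]. For testing it is $4\alpha/(4\alpha+3)$ without interaction and $2\alpha/(2\alpha+1)$ with it [Lam-Weil et al., 2022, Butucea, Rohde and Steinberger, 2023]. The benefit of shared randomness in testing is due to Acharya et al. [2019, 2020a].

**Interaction and borrowed ideas.** Dagan and Feldman [2020] prove one-round lower bounds for learning. Joseph et al. [2019] show that revisiting users adds power, so sequential lower bounds do not automatically cover all protocols. Our protocol shrinks its clipping range iteratively, as in Biswas et al. [2020]. Our lower bound draws on the coordinatewise method of Acharya et al. [2020b], the pairwise correlation bounds of Feldman et al. [2017], and the device in Raz [2017] of stopping when the posterior of the truth becomes large.

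### 1.2 Main contributions and organization

*How strong must a component be to be selected from private messages, and is selection still easier than estimation?*

1. **Separation rates.** We find the rate for every number of rounds and for unrestricted interaction. One adaptive, polynomial-time protocol attains it.
2. **Shared randomness.** For $\alpha\ge3/4$ we find the slower rate of exact recovery when users neither interact nor share a random seed.
3. **Estimation versus selection.** We find the private estimation rate and determine when it matches the selection rate.

Section 2 sets up the problem, and Sections 3–5 present these results in order. Limitations and proofs are in the appendices.

### 1.3 Notation

We write $\|\cdot\|$ for the Lebesgue $L_2$ norm, $\mu F=\int Fd\mu$, and $\operatorname{avg}$ for a uniform average. The clipping of $x$ to $[-B,B]$ is $[x]_B$. Constants $c,C$ depend only on $\alpha,\sigma$. With $\varepsilon$ the privacy level, put

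$$N=n\varepsilon^2,\quad L=\log n,\quad\Lambda=L^{40\alpha},\quad\rho=\frac{2\alpha}{2\alpha+1},\quad\gamma=\frac{\alpha}{\alpha+1}.$$

Throughout, $\alpha>1/2$ and $\sigma>0$ are fixed, $0<\varepsilon\le1$, $1\le s\le p$ and $ps\le N$. We assume $n$ exceeds a constant depending only on $\alpha$, $\sigma$ and the error level $\delta$. At the boundary $ps=N$, all rates below equal one.

## 2 Preliminary and problem setup

### 2.1 Function settings

Let $\psi_{2k-1}=\sqrt2\cos(2\pi k\cdot)$ and $\psi_{2k}=\sqrt2\sin(2\pi k\cdot)$. Each $f_j=\sum_{k\ge1}\theta_{jk}\psi_k$ belongs to the ellipsoid $\mathcal E=\{\sum_kk^{2\alpha}\theta_{k}^2\le1\}$. Let $\mathcal F_s$ be the class of such $f$ with $|S_f|\le s$. The subclass $\mathcal F_s(r^2)$ requires $\|f_j\|^2\ge r^2$ on $S_f$, and $\mathcal F_{=s}(r^2)$ further requires $|S_f|=s$.

### 2.2 Problem setup

An *$R$-round protocol* starts from a public seed $H_0$ that is independent of the records. The history $H_t$ consists of $H_0$ and all messages up to round $t$. In round $t$, each user $i$, holding record $d$, independently draws a message $Z_{it}$ from a density $k_{it}(\cdot\mid d,H_{t-1})$. We require

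$$\prod_{t'\le t}k_{it'}(Z_{it'}\mid d,H_{t'-1})\le e^\varepsilon\prod_{t'\le t}k_{it'}(Z_{it'}\mid d',H_{t'-1})\tag{2}$$

for all $i,t,d,d'$ and all histories. Thus the whole transcript is $\varepsilon$-private, and users may speak in every round. We write $R=\infty$ when any finite number of rounds is allowed.

A selector $\hat S$ is a function of the transcript. Its two risks are $\mathbf P_f(\hat S\ne S_f)$ and the FDR + FNR risk

$$\mathcal R(f,\hat S)=\mathbf E_f\left(\frac{|\hat S\setminus S_f|}{1\vee|\hat S|}+\frac{|S_f\setminus\hat S|}{s}\right).$$

Dividing the users among the covariates and running univariate private tests suggests the rate $(p/N)^\rho$. This guess fails for large $s$, even with unlimited interaction. Every component that has not been learned acts as noise for all the others.

## 3 Main result: optimal private univariate function selection

Set $a_0=b_0=1$ and define

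$$v_t=1\vee sb_t,\qquad a_{t+1}=\Big(\frac{pv_t}N\Big)^\rho,\qquad b_{t+1}=\Big(\frac{sv_t}N\Big)^\gamma\vee\Big\{a_t\wedge\Big(\frac{pv_t}N\Big)^\gamma\Big\}.\tag{3}$$

After $t$ rounds, $a_t$ will be the separation rate, $b_t$ the estimation error per component, and $v_t$ the residual variance. A component that has been located can be fitted using a $1/s$ share of the users. Any other component is smaller than $a_t$ and receives only a $1/p$ share.

With one round, $a_1=(ps/N)^\rho$ and $b_1=(ps/N)^\gamma$. By Lemma 5, the sequences decrease to

$$v_\infty=1\vee s\Big(\frac{ps}N\Big)^{2\alpha}\vee s\Big(\frac{s^2}N\Big)^{\alpha},\qquad a_\infty=\Big(\frac{pv_\infty}N\Big)^\rho,\qquad b_\infty=a_\infty\vee\Big(\frac{sv_\infty}N\Big)^\gamma.\tag{4}$$

### 3.1 An adaptive protocol

A *task* is a list of $Q$ functions of a record, with values in $[-1,1]$. It receives $\lfloor n/L^4\rfloor$ new users, divided evenly among the functions, and is skipped if there are too few. A user assigned to $F$ releases a random sign with mean $\tanh(\varepsilon/2)F(X,Y)$. This satisfies (2), and the rescaled average of the signs estimates $\mathbf EF$.

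Start from $\hat S_0=\emptyset$ and $\hat f_0=0$. If $N<L^{15}$, stop there. Otherwise run $R\wedge\lceil L\rceil$ rounds. Let $\mathcal D=\{1,2,4,\dots\}\cap[1,n]$. In round $t$, put $\tilde Y=Y-\hat f_{t-1}(X)$, and let $B=L^2\sqrt V$ for $V\in\mathcal D$.

To *probe* a pair $(j,\phi)$, include $[\tilde Y]_B[\phi(X_j)]_L/(BL)$ in a task, multiply its estimate by $BL$, and add $\langle\hat f_{t-1,j},\phi\rangle$. The result estimates $\langle f_j,\phi\rangle$. Its *tolerance* is $\lambda=(L^{13}VQ/N)^{1/2}$. Run the following tasks in parallel for all $V,K\in\mathcal D$.

- **Scale.** Estimate $\mathbf E[\tilde Y]_B^2$ by $\hat m(V)$, using the function $[\tilde Y]_B^2/B^2$.
- **Screen.** Probe every $j$ with $\lceil L^2\rceil$ functions $\phi=K^{-1/2}\sum_{k<K}g_k\psi_k$, where the $g_k$ are fresh public standard normals.
- **Broad fit.** Probe $(j,\psi_k)$ for all $j$ and $K\le k<2K$.
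- **Focused fit.** Do the same for $j\in\hat S_{t-1}$ only.

Let $\hat V$ be the smallest $V\in\mathcal D$ such that $\hat m(V')\le V'$ for all $V'\ge V$ in $\mathcal D$, or $\max\mathcal D$ if there is none. Keep only the tasks with $V=\hat V$.

Put $j$ in $\hat S_t$ if one of its screening estimates exceeds $\lambda$ in absolute value. Form $\hat f_{t,j}$ by hard thresholding the fitted coefficients at $2\lambda$, using the focused fit for $j\in\hat S_{t-1}$ and the broad fit otherwise. The protocol does not use $\alpha$, $\sigma$, $s$ or $r$.

**Theorem 1 (Upper bound).** *Let $R\in\{1,2,\dots,\infty\}$ and $f\in\mathcal F_s$. With probability at least $1-n^{-2}$, the final output satisfies*

$$\{j:\|f_j\|^2\ge2\Lambda a_R\}\subseteq\hat S\subseteq S_f,\qquad\|\hat f-f\|^2\le2\Lambda sb_R.$$

*Hence, if $r^2\ge2\Lambda a_R$, the wrong recovery probability on $\mathcal F_s(r^2)$ and the FDR + FNR risk on $\mathcal F_{=s}(r^2)$ are at most $2n^{-2}$.*

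### 3.2 The matching lower bound

**Theorem 2 (Lower bound).** *Let $\delta\in(0,1)$, $s\ge8/\delta$, $p/s\ge17/\delta^2$ and $R\in\{1,2,\dots,\infty\}$. If $r^2\le a_R/\Lambda^2$, then every $R$-round protocol and every selector satisfy*

$$\sup_{f\in\mathcal F_{=s}(r^2)}\mathcal R(f,\hat S)\ge1-\delta,\qquad\sup_{f\in\mathcal F_{=s}(r^2)}\mathbf P_f(\hat S\ne S_f)\ge1-\delta.$$

So $a_R$ is the minimax separation rate for both risks, up to logarithmic factors that are uniform in $R$. With unrestricted interaction the rate is

$$\Big(\frac pN\Big)^{\frac{2\alpha}{2\alpha+1}}+\Big(\frac{ps}N\Big)^{2\alpha}+\Big(\frac{ps^{2\alpha+1}}{N^{\alpha+1}}\Big)^{\frac{2\alpha}{2\alpha+1}}.$$

**Remark 1 (Three obstacles).** The first term comes from the regression noise. The second comes from components that cannot be located. The third comes from components that can be located but cannot be learned well enough to be subtracted.

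**Corollary 1.** *Fix $\varepsilon$, and let $s,p$ be fixed powers of $N$ with $s\ll p\ll N/s$ and $v_\infty>1$. Then $a_R/a_{R+1}$ is a positive power of $N$ for every finite $R$. Order $\log\log n$ rounds are necessary and sufficient to reach $a_\infty$ up to logarithmic factors.*

For example, take $\alpha=1$, $s=N^{2/5}$ and $p=N^{1/2}$. The rates for $R=1,2,3,4,\infty$ are $N^{-1/15}$, $N^{-1/10}$, $N^{-7/60}$, $N^{-2/15}$ and $N^{-1/5}$.

## 4 Selection without a public seed

Call a one-round protocol *seedless* if the densities $k_{i1}$ do not depend on $H_0$. This is the notion of non-interactivity used by Butucea, Dubois and Saumard [2023]. Put $a_\circ=(ps/N)^{4\alpha/(4\alpha+3)}$.

**Theorem 3 (Seedless exact recovery).** *Let $\alpha\ge3/4$, and let $\delta,s,p$ be as in Theorem 2.*

1. *If $r^2\ge\Lambda a_\circ$, some seedless protocol has wrong recovery probability at most $n^{-2}$ on $\mathcal F_s(r^2)$.*
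2. *If $r^2\le a_\circ/\Lambda^2$, every seedless protocol has worst-case wrong recovery probability at least $1-\delta$ on $\mathcal F_s(r^2)$.*

A shared seed therefore improves the exponent even when there is no interaction.

## 5 Discussion: difference between optimal private estimation and selection

**Theorem 4 (Estimation).** *Under the conditions on $s,p$ in Theorem 2,*

$$\Lambda^{-2}sb_R\le\inf\sup_{f\in\mathcal F_s}\mathbf E_f\|\hat f-f\|^2\le3\Lambda sb_R,$$

*where the infimum is over all $R$-round protocols and estimators.*

Take any estimator, project it onto additive functions, and select its $s$ largest components. For $f\in\mathcal F_{=s}(r^2)$, false discoveries and misses can be paired, and each pair contributes at least $r^2/2$ to the squared error. Therefore

$$\mathcal R(f,\hat S)\le\frac{4\,\mathbf E_f\|\hat f-f\|^2}{sr^2}.$$

Up to logarithms, every optimal estimator thus selects at level $b_R$.

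No better guarantee holds for all optimal estimators. On the event of Theorem 1, $\|\hat f_j\|\le2\|f_j\|$ by (12) below. Deleting the components with $\|\hat f_j\|^2\le4b_R$ preserves the estimation rate, but returns zero whenever $\max_j\|f_j\|^2\le b_R$. The estimation-selection gap is therefore $b_R/a_R$, and (3)–(4) give the following.

**Corollary 2 (Closing of the gap).** *With one round, the gap is $(N/(ps))^{\rho-\gamma}$. With unrestricted interaction, $b_\infty=a_\infty$ if and only if*

$$\frac ps\ge\Big(\frac N{sv_\infty}\Big)^{\frac1{2\alpha+2}}.$$

*In that regime, every minimax-optimal private estimator yields a selector that is minimax-optimal for FDR + FNR, up to logarithmic factors.*

The condition holds whenever $p\ge sN^{1/(2\alpha+2)}$. In such dimensions, private estimation is limited by the cost of finding the components.

## A Limitations and future directions

The logarithmic factors are not sharp, so our results do not distinguish $\log p$ from $\log(p/s)$. The upper bounds use independent uniform covariates, while the lower bounds apply to any design class containing this design. Theorem 3 leaves open the seedless rate for $\alpha<3/4$ and the seedless lower bound for FDR + FNR.

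## B Proof of Theorem 2 and the lower bound in Theorem 4

We divide the components into groups. A group that the protocol has not learned masks the other groups (Lemma 1), and a masked group is not learned (Lemma 2). For few rounds we chain these two facts. For arbitrarily many rounds, two groups mask each other.

### B.1 Preliminary

Fix a record $d_0$. Let $\nu_{it}$ be the law of $Z_{it}$ given $H_{t-1}$ when user $i$ holds $d_0$. Let $w_{it}(d)$ be the left side of (2) divided by its value at $d_0$, with $w_{i0}=1$. Put $\Delta_{it}=w_{it}-w_{i,t-1}$. Then $e^{-\varepsilon}\le w_{it}\le e^\varepsilon$ and $|\Delta_{it}|\le3\varepsilon$.

If the records are i.i.d. from $P$, then $H_t$ has density $\prod_iPw_{it}$ relative to its law when everyone holds $d_0$. So the messages of round $t$ are conditionally independent, with $\nu_{it}$-densities $Pw_{it}/Pw_{i,t-1}\ge e^{-2}$. Define the $H_{t-1}$-measurable quantities

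$$D_t(P,P')=\sum_i\int\Big(\frac{Pw_{it}}{Pw_{i,t-1}}-\frac{P'w_{it}}{P'w_{i,t-1}}\Big)^2d\nu_{it},\qquad|\mu|_t^2=\sum_i\int(\mu\Delta_{it})^2d\nu_{it}.$$

For a stopping time $\tau$, the chain rule and $\mathrm{KL}\le\chi^2$ bound the divergence between the laws of $H_\tau$ under $P$ and $P'$:

$$\mathrm{KL}\le e^2\,\mathbf E_P\sum_{t\le\tau}D_t(P,P').\tag{5}$$

### B.2 The least favorable priors

Fix a smooth function $h_0$, compactly supported in $(0,1)$, with $h_0(1-x)=-h_0(x)$ and $\|h_0\|=1$. Form $s$ disjoint *blocks* of $q=\lfloor p/s\rfloor$ covariates. A *group of level* $y\in[1/N,1]$ is a set of $m\ge s/L^2$ blocks, together with the constants

$$\beta=y/\Lambda,\qquad K=\lfloor c_0\beta^{-1/(2\alpha)}\rfloor\ge cL^{20}y^{-1/(2\alpha)},\qquad\kappa=mK/8.$$

Each block $l$ has an independent uniform parameter $\eta_l=(J,M,\omega)$. Here $J$ is a covariate of the block, $K<M\le2K$ is an integer, and $\omega\in\{\pm1\}^{2K}$. The block's component is

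$$h_\eta(x)=\sum_{k\le M}\omega_kh_{M,k}(x_J),\qquad h_{M,k}(x)=\sqrt\beta\,h_0(Mx-k+1).$$

Write $\pi$ for the prior of the group's parameter, and $\eta^k$ for $\eta$ with $\omega_k$ flipped.

We have $\|h_\eta\|^2=\beta$. Hölder's inequality between $L_2$ and the derivative of order $\lceil\alpha\rceil$ bounds the squared Sobolev norm by $C\beta M^{2\alpha}$. Hence $h_\eta\in\mathcal E$ for small $c_0$. The variable $h_\eta(X)$ has the same symmetric law for every $\eta$. Let $\chi$ be its characteristic function.

Let $P_{l,\eta}$ be the law of a record when $\eta_l$ is replaced by $\eta$ and all other parameters keep their true values. Let $P_l^\circ$ be the law when the component of block $l$ is replaced by independent noise with characteristic function $\chi$.

### B.3 An unlearned group acts as noise

Write $f=f^\circ+g+f^*$, where the three terms use disjoint sets of blocks. The function $f^\circ$ is fixed. The function $g$ is the sum of one group, called the *shield*, with constants $m_0,\beta_0,\kappa_0$ and prior $\pi_0$. The groups in $f^*$ have no higher level than the shield. Put $V=1\vee s\beta_0$.

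Let $f_{-l}$ be $f$ without its component in block $l$. A *perturbation of block $l$* is a difference $\mu=P-P'$ of two laws of $(X,f_{-l}(X)+\zeta+\sigma\xi)$ such that:

- $|\zeta|\le C\sqrt{\beta_0}$;
- $\zeta$ depends only on the covariates in block $l$ and on independent randomness;
- $\zeta$ has the same marginal law under $P$ and $P'$.

Its *symbol* is $G(x,u)=\mathbf E_P[e^{iu\zeta}\mid X=x]-\mathbf E_{P'}[e^{iu\zeta}\mid X=x]$, which has mean zero in $x$.

**Lemma 1 (Shielding).** *Let the parameters of $g,f^*$ have any joint law. Let $\mathcal S$ be an event such that the law of the shield's parameter, restricted to $\mathcal S$, is at most $e^{\kappa_0}\pi_0$. For some blocks $l$ of $f^*$, let $(\mu_{la})_a$ be finite families of perturbations, possibly depending on the parameters. Suppose that*

$$\|\operatorname{avg}_ac_aG_{la}(\cdot,u)\|^2\le\Gamma u^2(1+u^2)\operatorname{avg}_ac_a^2\tag{6}$$

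*for all real $u$ and $(c_a)$. Then there is a probability measure $\Omega$, depending only on $f^\circ$, $V$ and $n$, such that every fixed bounded $F$ satisfies*

$$\mathbf E\Big[\mathbf 1_{\mathcal S}\sum_l\operatorname{avg}_a(\mu_{la}F)^2\Big]\le\big(CL^6\Gamma/V+n^{-20}\big)\,\Omega F^2.$$

*Proof.* Translating the response, we may assume $f^\circ=0$. Let $W=C\sqrt{VL}$, and let $\Omega$ have density proportional to $(W^2+y^2)^{-1}$ at $(x,y)$.

Every law involved has a bounded density, and its response is sub-Gaussian with variance proxy $CV$. If the constant in $W$ is large, Cauchy–Schwarz gives

$$\big(\mu(F\mathbf 1_{|y|>W})\big)^2\le C\,\Omega F^2\int_{|y|>W}(W+y^2/W)\,d|\mu|\le n^{-22}\,\Omega F^2.$$

It remains to treat $F_0=F\mathbf 1_{|y|\le W}$, for which $\|F_0\|^2\le CW\Omega F^2$. Put

$$c_{la}=\mathbf 1_{\mathcal S}\,\mu_{la}F_0,\qquad U^2=\sum_l\operatorname{avg}_ac_{la}^2,$$

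and let $\varrho$ be the density of $\sum_l\operatorname{avg}_ac_{la}\mu_{la}$. Then $\mathbf EU^2=\langle F_0,\mathbf E\varrho\rangle$. With primes denoting an independent copy of the parameters,

$$(\mathbf EU^2)^2\le\|F_0\|^2\,\mathbf E\langle\varrho,\varrho'\rangle.\tag{7}$$

The Fourier transform of $\varrho$ in $y$ is $e^{-\sigma^2u^2/2}e^{iug}\Phi$, where

$$\Phi=e^{iuf^*}\sum_le^{-iuh_l}G_l,\qquad G_l=\operatorname{avg}_ac_{la}G_{la},$$

and $h_l$ is the true component in block $l$. The summands depend on disjoint blocks. Since $G_l$ has mean zero, the $l$th summand has mean at most $|u|\|h_l\|\|G_l\|$ in modulus. Also $\sum_l\|h_l\|^2\le V$. Hence

$$\|\Phi(\cdot,u)\|^2\le(1+Vu^2)\sum_l\|G_l\|^2\le\Gamma u^2(1+u^2)(1+Vu^2)U^2.$$

The shield's covariates do not appear in $\Phi$ or $\Phi'$, so the integral over $x$ factors. Plancherel's identity gives $|\langle\varrho,\varrho'\rangle|\le\Gamma UU'k(g,g')$, where

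$$k(g,g')=\int u^2(1+u^2)(1+Vu^2)e^{-\sigma^2u^2}\big|\mathbf E_Xe^{iu(g-g')(X)}\big|\,du\le CV.$$

The function $g-g'$ is a sum of independent centered terms bounded by $C\sqrt{\beta_0}$. Taylor expansion of each factor gives

$$\big|\mathbf E_Xe^{iu(g-g')}\big|\le e^{-u^2\|g-g'\|^2/3}\qquad\text{for }|u|\le c/\sqrt{\beta_0}.$$

Larger $|u|$ contribute at most $CVe^{-cL^{20}}$ to $k$. We also have $\sigma^2/2+m_0\beta_0/6\ge cV/L^2$ and $V\le n$. Therefore $k(g,g')\le CL^5V^{-3/2}$ whenever $\|g-g'\|^2>m_0\beta_0/2$.

For fixed $g$, Lemma 4(i) shows that $\mathcal S'\cap\{\|g-g'\|^2\le m_0\beta_0/2\}$ has probability at most $e^{-\kappa_0}\le e^{-cL^{20}}$. By symmetry,

$$\mathbf E[UU'k]\le\mathbf E[U^2\mathbf 1_{\mathcal S'}k]\le CL^5V^{-3/2}\,\mathbf EU^2.$$

Substituting in (7) gives $\mathbf EU^2\le CL^6\Gamma V^{-1}\Omega F^2$. ∎

### B.4 Little information keeps a group hidden

Fix a group of $m$ blocks, and let $\vartheta$ be the parameters of the other groups. Let $\tau$ be a stopping rule that may use $\vartheta$ and the history, but not this group's parameter. Taking expectations under the prior and the protocol, define

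$$\begin{aligned}\mathsf A(\tau)&=\operatorname{avg}_{l,\eta}\mathbf E\sum_{t\le\tau}D_t(P_{l,\eta},P_l^\circ),\\ \mathsf B(\tau)&=\operatorname{avg}_{l,\eta,k}\mathbf E\sum_{t\le\tau}D_t(P_{l,\eta},P_{l,\eta^k}),\\ \mathsf B'(\tau)&=\operatorname{avg}_{l,k}\mathbf E\sum_{t\le\tau}D_t(P_{l,\eta_l},P_{l,\eta_l^k}).\end{aligned}$$

The first two average over a dummy parameter $\eta$, while the third uses the true one.

Let $\mathbb Q_\eta$ be the law of $H_\tau$ given $\eta_l=\eta$ and all other parameters. Put $\mathsf T(\tau)=\operatorname{avg}_{l,\eta,\eta'}\mathbf E\,\mathrm{TV}(\mathbb Q_\eta,\mathbb Q_{\eta'})$.

**Lemma 2 (Hiding).** *(a) We have $\mathsf T(\tau)\le10\mathsf A(\tau)^{1/3}$.*

*(b) Suppose one of the following holds:*

1. *$\mathsf B'(\tau)\le L^{-9}$;*
2. *$\mathsf A(\tau)\le L^{-9}$;*
3. *$\tau\le t$ and $\mathsf A(\tau\wedge(t-1))\vee\mathsf B(\tau)\le L^{-9}$ for some fixed $t$.*

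*Let $\mathcal A$ be a set of group parameters determined by $(\vartheta,H_\tau)$, with $\mathbf E\pi(\mathcal A)\le e^{-\kappa}$. Then $\mathcal A$ contains the true parameter with probability at most $CL^{-3}$.*

*Proof.* (a) Fix $l,\eta,\eta'$, the other parameters, and $z>0$. Stop at $\tau$, or just before $\sum_tD_t(P_{l,\eta},P_l^\circ)$ or $\sum_tD_t(P_{l,\eta'},P_l^\circ)$ first exceeds $z$, whichever is earlier. This is a stopping time because $D_t$ is predictable.

Since $\sqrt{D_t}$ satisfies the triangle inequality, (5) and Pinsker's inequality show that the two stopped laws are within $4\sqrt z$ in total variation.

Let $E_\eta$ and $E_{\eta'}$ be the events that the respective sums cause a stop before $\tau$. Both are determined by the stopped history. Coupling the stopped histories gives

$$\mathrm{TV}(\mathbb Q_\eta,\mathbb Q_{\eta'})\le4\sqrt z+\mathbb Q_\eta(E_\eta)+\mathbb Q_\eta(E_{\eta'})\le8\sqrt z+\mathbb Q_{\eta'}(E_\eta)+\mathbb Q_\eta(E_{\eta'}).$$

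By Markov's inequality, each of the last two terms has average at most $\mathsf A(\tau)/z$. Take $z=\mathsf A(\tau)^{2/3}$.

(b) We first show that

$$\operatorname{avg}_{l,\eta,k}\mathbf E\,\mathrm{TV}(\mathbb Q_\eta,\mathbb Q_{\eta^k})\le CL^{-3}.\tag{8}$$

In case 1 this follows from (5) and Pinsker's inequality. In case 2 it follows from (a) and the triangle inequality.

In case 3, replace the law of $H_{\tau\wedge(t-1)}$, under both $\eta$ and $\eta^k$, by its mixture over the block parameter. This costs at most $2\mathsf T(\tau\wedge(t-1))$ on average. The mixture is the actual law of that history given the other parameters. Under it, the average divergence between the two kernels of the remaining round is at most $e^2\mathsf B(\tau)$. Pinsker's inequality proves (8).

The variables $(J,M)$ of the group have total entropy at most $CmL$. The $2mK$ signs are independent, so their information is at most the sum of the informations of each sign given all other parameters. For a fair sign, this information is at most the total variation between its two conditional laws. Thus (8) bounds the mutual information between the group's parameter and $(\vartheta,H_\tau)$ by

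$$I\le CmL+CmKL^{-3}\le C\kappa L^{-3}.$$

Under the product of the marginals, the parameter lies in $\mathcal A$ with probability at most $e^{-\kappa}$. By data processing, its actual probability is at most $(I+\log2)/\kappa$. ∎

### B.5 Few rounds

Suppose $R\le L$, and either $s\ge L^2$ or $R=1$. For $t=0,\dots,R$, let group $t$ have level $b_t$ and $\lceil s/L^2\rceil$ blocks. The remaining blocks form the *target group*, of level $a_R$. At most $\delta s/4$ blocks lie outside the target group.

Call group $t$ *exposed* if the posterior probability of its true parameter, given $H_t$ and groups $0,\dots,t-1$, exceeds $e^\kappa$ times its prior probability. Group $0$ is never exposed. Let $\tau$ be the first $t<R$ such that group $t$ is exposed, or $R$ if there is none.

For round $t$, condition on $H_{t-1}$ and groups $0,\dots,t-2$, and put these groups in $f^\circ$. Apply Lemma 1 with shield $t-1$ and with $\mathcal S$ the event that it is not exposed. Then $\{\tau\ge t\}\subseteq\mathcal S$ and $V\ge v_{t-1}/\Lambda$. Take $F=\Delta_{it}$ for each value of the new message, integrate against $\nu_{it}$, and sum over $i$. For perturbations of any later group, including the target,

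$$\mathbf E\Big[\mathbf 1_{\tau\ge t}\sum_l\operatorname{avg}_a|\mu_{la}|_t^2\Big]\le9N\big(CL^6\Lambda\Gamma/v_{t-1}+n^{-20}\big).\tag{9}$$

Consider the target group, or a group with index at least $t$, and let $y$ be its level. Put $\tau'=\tau\wedge t$ and $v=v_{t-1}$. Sum (9) over the first $t\le L$ rounds, using that $(v_t)$ is nonincreasing. Apply Lemma 3 conditionally on the parameters, and take $\Gamma$ from Lemma 4(ii). Since $m\ge s/L^2$ and $mq\ge p/(2L^2)$, we obtain, up to additive errors of $1/n$,

$$\mathsf A(\tau')\le\frac{CL^9Ny}{pvK},\qquad\mathsf B(\tau')\le\frac{CL^9Ny}{pvK^2},\qquad\mathsf B'(\tau')\le\frac{CL^9Ny}{svK^2}.$$

Recall that $K\ge cL^{20}y^{-1/(2\alpha)}$. It follows that

$$\begin{aligned}\mathsf A(\tau')&\le L^{-9}&&\text{if }y\le(pv/N)^\rho,\\ \mathsf B(\tau')&\le L^{-9}&&\text{if }y\le(pv/N)^\gamma,\\ \mathsf B'(\tau')&\le L^{-9}&&\text{if }y\le(sv/N)^\gamma.\end{aligned}\tag{10}$$

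The rule $\tau\wedge t$ does not use the parameter of group $t$. By (3), there are two possibilities for $t\ge1$.

- If $b_t=(sv_{t-1}/N)^\gamma$, case 1 of Lemma 2(b) applies to group $t$.
- Otherwise $b_t\le a_{t-1}$ and $b_t\le(pv_{t-1}/N)^\gamma$, so case 3 applies. For $t=1$, the condition on $\mathsf A$ is vacuous.

On $\{\tau\ge t\}$, let $\mathcal A$ be the set of parameters of group $t$ whose posterior-to-prior ratio exceeds $e^\kappa$. Otherwise let $\mathcal A=\emptyset$. Then $\pi(\mathcal A)\le e^{-\kappa}$, so $\mathbf P(\tau=t)\le CL^{-3}$ for $t<R$. We have shown:

$$\begin{gathered}\mathbf P(\tau<R)\le CL^{-2},\qquad\mathsf T(\tau)\le10L^{-3}\text{ for the target group},\\ \text{and Lemma 2(b) applies at }\tau\text{ to a group of level }b_R.\end{gathered}\tag{11}$$

### B.6 Arbitrarily many rounds

In all remaining cases, Lemma 5 gives $a_R\le L^2a_\infty$ and $b_R\le L^2b_\infty$. From now on, let $R$ denote the actual finite number of rounds.

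Take groups $1$ and $2$, each of level $b_\infty$ with $\lceil s/L^2\rceil$ blocks. The remaining blocks form a target group of level $a_\infty$. For $j=1,2$, let $\tau_j$ be the first $t$ at which the posterior-to-prior ratio of the true parameter of group $j$, given $H_t$ alone, exceeds $e^\kappa$. Set $\tau_j=\infty$ if this never happens.

Put $\tau=\tau_2\wedge R$. This rule uses no parameter except that of group $2$. In every round $t\le\tau$, apply Lemma 1 given $H_{t-1}$, with shield $2$ and $f^\circ=0$. The measure $\Omega$ is now the same in all rounds, so Lemma 3 gives

$$\mathbf E\sum_{t,i}\int\Omega\Delta_{it}^2\,d\nu_{it}\le CN,$$

regardless of $R$. Hence (10) holds with $\tau'=\tau$ and $v=v_\infty$, both for group $1$ and for the target group. By (4), case 1 or case 2 of Lemma 2(b) applies to group $1$.

Let $\mathcal A$ contain the parameters of group $1$ whose ratio exceeds $e^\kappa$ at some time $t\le\tau$. For each fixed parameter, this ratio is a nonnegative martingale with mean one. The maximal inequality gives $\mathbf E\pi(\mathcal A)\le e^{-\kappa}$. Therefore

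$$\mathbf P(\tau_1\le\tau_2\wedge R)\le CL^{-3}.$$

The same bound holds with the two groups exchanged. One of these two events occurs whenever $\tau_1\wedge\tau_2\le R$, so $\mathbf P(\tau<R)\le CL^{-3}$. This proves (11) with $b_\infty$ in place of $b_R$.

### B.7 Conclusion

Both priors are supported on $\mathcal F_{=s}(r^2)$, and at most $\delta s/4$ blocks lie outside the target group. Put $\hat S'=\hat S$ if $\tau=R$ and $|\hat S|\le4s/\delta$, and put $\hat S'=\emptyset$ otherwise.

For each target block, compare the true covariate with an independent uniform covariate of that block. The definition of $\mathsf T$ gives

$$\frac{\mathbf E|\hat S'\cap S_f|}s\le\frac\delta4+\frac{\mathbf E|\hat S'|}{sq}+\mathsf T(\tau)\le\frac\delta2+10L^{-3}.$$

If $|\hat S|>4s/\delta$, the false discovery proportion is at least $1-\delta/4$ and $\hat S\ne S_f$. If $\hat S=\hat S'$, both losses are at least $1-|\hat S'\cap S_f|/s$. So both Bayes risks are at least $1-3\delta/4-CL^{-2}\ge1-\delta$. This proves Theorem 2.

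For estimation, take the group in the last assertion of (11). On $\{\tau=R\}$, let $\mathcal A$ consist of its parameters that, together with the true other groups, give $\|\hat f-f\|^2\le m\beta/2$. Otherwise let $\mathcal A=\emptyset$. Lemma 4(i) gives $\pi(\mathcal A)\le e^{-2\kappa}$. With probability at least $1-CL^{-2}$, therefore,

$$\|\hat f-f\|^2>\frac{m\beta}2\ge\frac{sb_R}{2L^4\Lambda}.$$

This proves the lower bound in Theorem 4. ∎

## C Proof of Theorem 1 and the upper bound in Theorem 4

If $N<L^{15}$, then $\Lambda b_R\ge\Lambda a_R>1$ and the claim is trivial. Otherwise there are $O(L^3)$ tasks, so there are enough users. We show by induction that, outside events of total probability at most $n^{-2}$,

$$\begin{gathered}\{j:\|f_j\|^2\ge\Lambda a_t\}\subseteq\hat S_t\subseteq S_f,\\|\hat\theta_{t,jk}-\theta_{jk}|\le|\theta_{jk}|,\qquad\|\hat f_{t,j}-f_j\|^2\le\Lambda b_t.\end{gathered}\tag{12}$$

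This holds at $t=0$. By Hoeffding's inequality, with probability $1-n^{-4}$ every mean in every task is estimated with squared error at most $L^6Q/N$. Each random $\phi$ has $\|\phi\|_\infty\le L$ except with probability $CKe^{-cL^2}$. This follows from Gaussian tails on a grid of $CK$ points and Bernstein's derivative inequality.

**Scale.** Assume (12) at $t-1$. The residual components lie in $\mathcal E$, so they are uniformly bounded. Put $V_*=\mathbf E\tilde Y^2$. Then $V_*\le\sigma^2+s$ and $V_*\le C\Lambda v_{t-1}$.

For $V\ge V_*/4$, Bernstein's inequality gives $\mathbf P(|\tilde Y|>x\sqrt V)\le4e^{-cx}$ for $x\ge1$. Clipping at $B$ thus changes each estimated quantity by at most $n^{-9}$, and $|\hat m(V)-V_*|\le V/5$.

Every $V\ge2V_*$ therefore passes the scale test, and every $V\in[V_*/4,V_*/2)$ fails it. Hence $V_*/4\le\hat V\le1\vee4V_*\le C\Lambda v_{t-1}$. Since $\mathbf E\tilde Y\phi(X_j)=\langle f_j-\hat f_{t-1,j},\phi\rangle$, every retained probe has error at most its tolerance.

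For $1/n\le y\le1$, let $K(y)\in\mathcal D$ be the smallest dyadic $K$ with $K^{-2\alpha}\le y/2$. Then $\sum_{k\ge K}\theta_{jk}^2\le y/2$. A task with $\lambda\le1$ has $Q\le N/L^{13}$, so it is not skipped.

**Screen.** No null component is selected. Suppose $\|f_j\|^2\ge y=\Lambda a_t$, and take $K=K(y)$. Each $\langle f_j,\phi\rangle$ is normal with variance at least

$$\frac y{2K}\ge c\Lambda L^{20}\frac{pv_{t-1}}N,\qquad\text{whereas}\qquad\lambda^2\le C\Lambda L^{15}\frac{pv_{t-1}}N.$$

Except with probability $e^{-cL^2}$, some $|\langle f_j,\phi\rangle|$ exceeds $2\lambda$, and then $j$ is selected.

**Fit.** Hard thresholding gives $|\hat\theta-\theta|\le|\theta|\wedge3\lambda$. Let $m=p$ for the broad fit and $m=s$ for the focused fit, and put $y=\Lambda(mv_{t-1}/N)^\gamma$. If $y\ge1$, the squared error is at most $\|f_j\|^2\le y$. Otherwise, with $K=K(y)$, it is at most

$$CL^{13}\Lambda\frac{mv_{t-1}K^2}N+\frac y2\le CL^{13}\Lambda^{-1/\alpha}y+\frac y2\le y.$$

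For $j\notin\hat S_{t-1}$, the squared error is also at most $\|f_j\|^2<\Lambda a_{t-1}$. By (3), this proves (12) at time $t$.

For $R>\lceil L\rceil$, Lemma 5 shows that stopping early loses at most a factor of two. This proves Theorem 1. Finally, project $\hat f$ onto the ball of radius $\sqrt p$. The failure event then adds at most $4p/n^2\le\Lambda sb_R$ to the risk, which completes Theorem 4. ∎

## D Proof of Theorem 3

### D.1 The lower bound

Let $g$ be a group of level $1$ with $s-1$ blocks, each consisting of one covariate. Treat the remaining $p'\ge p/2$ covariates as one block with zero component. Let $\beta,K$ correspond to level $a_\circ$, and fix $M=2K$. Write $P_f$ for the law of a record. For $j$ in the last block and $k\le2K$, put

$$o_{jk}=\tfrac12\big(P_{g+h_{M,k}(x_j)}-P_{g-h_{M,k}(x_j)}\big).$$

Since the protocol is seedless, the seminorm $|\cdot|_1$ is nonrandom. Let $A_j=A_j(g)$ contain the $K$ indices with the smallest $|o_{jk}|_1$. Put $h_{j,\omega}=\sum_{k\in A_j}\omega_kh_{M,k}(x_j)$. This function lies in $\mathcal E$, has squared norm $\beta/2$, and has a law that does not depend on $j$, $A_j$ or $\omega$.

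Let $P^\circ$ be the record law with $h_{j,\omega}$ replaced by independent noise of the same law. Then

$$P_{g+h_{j,\omega}}=P^\circ+e_j+\sum_{k\in A_j}\omega_ko_{jk},$$

where $e_j$ is the perturbation whose symbol is the centered version of $\cos(uh_{j,\omega})$. It does not depend on $\omega$.

The symbols of the $e_j$ are orthogonal, with squared norms at most $Cu^4\beta^2$. Those of the $2o_{jk}$ are orthogonal, with squared norms at most $Cu^2\beta/K$. So (6) holds with $\Gamma=C\beta^2/p$ and $\Gamma=C\beta/(pK^2)$, respectively. Moreover,

$$\frac{N\beta}{pV}\le a_\circ^{-3/(4\alpha)}\le CL^{-30}K^{3/2},$$

and $\beta K^{3/2}\le C$ because $\alpha\ge3/4$. Lemma 1, applied under the prior, gives

$$\mathbf E_g\operatorname{avg}_j\big(|e_j|_1^2+\sqrt K\operatorname{avg}_k|o_{jk}|_1^2\big)\le CL^{-24}.$$

Fix a $g$ satisfying this bound. At least $p/4$ covariates $j$ then have $|e_j|_1^2\le CL^{-24}$ and $o_*^2:=\max_{k\in A_j}|o_{jk}|_1^2\le CL^{-24}K^{-1/2}$. Fix such a $j$, and use the inner product

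$$\langle\mu,\mu'\rangle_*=\sum_i\int\frac{(\mu\Delta_{i1})(\mu'\Delta_{i1})}{P^\circ w_{i1}}\,d\nu_{i1},$$

whose seminorm is equivalent to $|\cdot|_1$.

Bansal et al. [2019] prove the following. For Euclidean vectors $z_k$ of norm at most one, there are random signs $\omega_k$ such that $\mathbf E\exp\langle z,\sum_k\omega_kz_k\rangle\le e^{C\|z\|^2}$ for all $z$, with $C$ universal.

Choose such signs for $O=\sum_{k\in A_j}\omega_ko_{jk}$, and let $O'$ be an independent copy. Apply the sub-Gaussian bound, linearize $\|O\|_*^2$ with a Gaussian vector in the span of the $o_{jk}$, and apply the bound again. This gives

$$\mathbf Ee^{3\langle O,O'\rangle_*}\le\mathbf Ee^{Co_*^2\|O\|_*^2}\le(1-Co_*^4)^{-K/2}=1+o(1).$$

The messages are independent given $\omega$. Using $1+x\le e^x$ and then Hölder's inequality, the divergence of their mixture law from their law under $P^\circ$ satisfies

$$1+\chi^2\le\mathbf E\exp\langle e_j+O,e_j+O'\rangle_*=1+o(1).$$

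We have at least $p/4$ priors with distinct supports, all giving transcripts within $o(1)$ of a single law in total variation. The average probability of exact recovery is at most $4/p+o(1)\le\delta$. ∎

### D.2 The upper bound

We may assume $y=\Lambda a_\circ\le1$, since otherwise the class contains only zero. Take $K=K(y)$ and $V=\sigma^2+s$. Run the broad fits twice on different users, which requires no seed. Before thresholding, they give estimates $\tilde\theta_{jk},\tilde\theta'_{jk}$ for $k<K$.

These estimates are independent, have bias at most $n^{-9}$, and are sub-Gaussian with variance proxy $\lambda^2=CL^{13}psK/N$. Put $T_j=\sum_{k<K}\tilde\theta_{jk}\tilde\theta'_{jk}$ and $Q_j=\sum_{k<K}\theta_{jk}^2$. By Bernstein's inequality, with probability $1-n^{-2}$ and for all $j$,

$$|T_j-Q_j|\le Q_j/4+CL\sqrt K\lambda^2.$$

The last term is at most $CL^{14}\Lambda^{-1-3/(4\alpha)}y<y/8$. Active components have $Q_j\ge y/2$, so $\{j:T_j>y/4\}=S_f$. ∎

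## E Technical lemmas

**Lemma 3 (Repeated messages).** *Let the records be i.i.d. from any law. For all laws $P,P'$, stopping times $\tau$ and records $d$,*

$$\mathbf E\sum_{t\le\tau}D_t(P,P')\le C\,\mathbf E\sum_{t\le\tau}|P-P'|_t^2,\qquad\mathbf E\sum_{t,i}\int\Delta_{it}(d)^2d\nu_{it}\le CN.$$

*Proof.* Fix $i$. Replacing its record by $d_0$ changes the transcript law by a factor in $[e^{-1},e]$. So it suffices to bound user $i$'s terms under this modified law, with expectation $\mathbf E_0$.

Under this law, $w_{it}(d)$ is a bounded martingale. Thus $\mathbf E_0\sum_t\Delta_{it}(d)^2=\mathbf E_0(w_{iR}(d)-1)^2\le4\varepsilon^2$, which proves the second claim.

Put $M_t=(P-P')w_{i,t\wedge\tau}$ and $M_t'=P'w_{it}$. Both are martingales, and $M_0=0$. For $t\le\tau$, the integrand in $D_t$ is at most

$$C(M_t-M_{t-1})^2+CM_{t-1}^2(M_t'-M_{t-1}')^2.$$

Let $M_t^*=\max_{u\le t}M_u^2$. Summation by parts gives

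$$\sum_tM_{t-1}^*(M_t'-M_{t-1}')^2=\sum_u(M_u^*-M_{u-1}^*)\sum_{t>u}(M_t'-M_{t-1}')^2.$$

Given $H_u$, the inner sum has expectation at most $e^2$. By Doob's inequality, the whole expression has expectation at most $4e^2\mathbf E_0M_R^2=4e^2\mathbf E_0\sum_t(M_t-M_{t-1})^2$. This proves the first claim. ∎

**Lemma 4 (Geometry of a group).** *(i) If $g$ is the sum of a group's components and $\bar g$ is any fixed function, then $\pi(\|g-\bar g\|^2\le m\beta/2)\le e^{-2\kappa}$.*

*(ii) Condition (6) holds for the following families.*

| Family | Index | $\Gamma$ |
|---|---|---|
| $P_{l,\eta}-P_l^\circ$ | $\eta$ | $C\beta/(qK)$ |
| $P_{l,\eta}-P_{l,\eta^k}$ | $(\eta,k)$ | $C\beta/(qK^2)$ |
| $P_{l,\eta_l}-P_{l,\eta_l^k}$ | $k$ | $C\beta/K^2$ |

*Proof.* (i) Since $\|g\|^2=m\beta$, the event implies $\bar g\ne0$ and $\langle g,\bar g/\|\bar g\|\rangle\ge\sqrt{m\beta/2}$. Given all $(J,M)$, the function $g$ is a Rademacher sum of orthogonal functions with squared norms at most $\beta/K$. Bessel's and Hoeffding's inequalities give the bound $e^{-mK/4}$.

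(ii) Put $s_{M,k}=\sin(uh_{M,k})$, with $s_{M,k}=0$ for $k>M$. For fixed $M$, these functions have mean zero, disjoint supports, and squared norms at most $u^2\beta/K$.

The symbol of a sign flip is $2i\omega_ks_{M,k}(x_J)$. For fixed $(M,\omega)$, these symbols are orthogonal over $(J,k)$. This gives the third row, and Jensen's inequality over $(M,\omega)$ gives the second.

For the first row, the symbol is

$$\varphi(Mx_J)+i\sum_k\omega_ks_{M,k}(x_J),$$

where $\varphi$ is the periodic extension of $\cos(u\sqrt\beta h_0)-\chi(u)$. Different values of $J$ give orthogonal symbols, which yields the factor $1/q$. Now fix $J$. Bessel's inequality on the sign cube bounds the contribution of the sine part by $u^2\beta K^{-1}\operatorname{avg}c^2$.

The Fourier coefficients of $\varphi$ satisfy $\hat\varphi(0)=0$ and $\sum_z|\hat\varphi(z)|\le\|\varphi'\|\le C|u|\sqrt\beta$. For each $z\ne0$, the functions $e^{2\pi izMx}$ are orthonormal in $M$. With $\bar c_M=\operatorname{avg}_\omega c$, the triangle inequality over $z$ gives

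$$\|\operatorname{avg}_M\bar c_M\varphi(M\cdot)\|^2\le Cu^2\beta K^{-1}\operatorname{avg}_M\bar c_M^2.$$

Together, the two bounds give the first row. ∎

**Lemma 5 (The recursion).** *The sequences in (3) are nonincreasing, satisfy $b_t\ge a_t\ge1/N$, and converge to (4). The ratios $a_t/a_\infty$ and $b_t/b_\infty$ are at most $s$ for $t\ge2$, and at most $2$ for $t\ge C\log L$.*

*Proof.* The update is monotone, and $a_1,b_1\le1$ because $ps\le N$. So the sequences are nonincreasing. Since $\gamma<\rho$, we get $b_{t+1}\ge a_{t+1}\ge1/N$.

In the limit, $b_\infty=a_\infty\vee(sv_\infty/N)^\gamma$. Hence $v_\infty$ solves $v=1\vee s(pv/N)^\rho\vee s(sv/N)^\gamma$, whose unique solution is the one in (4).

For $t\ge1$, both $a_t/a_\infty$ and $b_{t+1}/b_\infty$ are at most $(v_{t-1}/v_\infty)^\rho$. This is at most $s$, and also at most $(b_{t-1}/b_\infty)^\rho$. Therefore $\log(b_t/b_\infty)\le\rho^{\lfloor t/2\rfloor}\log N$, which gives the last claim. ∎

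*Proof of Corollary 1.* Here $v_t=sb_t$ for all $t$, and all terms are fixed powers of $N$. We have $b_1<b_0$ and $b_2\le(pv_1/N)^\gamma<b_1$. For $t\ge2$, the value $b_{t+1}$ is a function of $(b_t,b_{t-1})$ that decreases strictly when both arguments do. By induction $(b_t)$ is strictly decreasing, and hence so is $(a_t)$.

Lemma 5 shows that $O(\log\log n)$ rounds suffice. Conversely,

$$b_{t+1}\ge a_{t+1}\vee(sv_t/N)^\gamma\ge b_\infty(b_t/b_\infty)^\gamma.$$

Thus $a_R/a_\infty\ge b_\infty^{-\gamma^R}$. Since $b_\infty$ is a negative power of $N$, this ratio is polylogarithmic only if $R\gtrsim\log\log n$. ∎
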